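# COPOSITIVITY AND LOCAL MINIMALITY ARE HARD NEXT TO A DIAGONAL MATRIX OF CORANK TWO

Claude

*Autonomous unpublished manuscript*

For the problem of minimizing $x^{\mathrm T}Dx$ over $x\ge0$, Murty and Kabadi proved that it is NP-complete to decide whether

(a) the origin fails to be a local minimum, or

(b) the objective is unbounded below.

We prove that both questions remain NP-complete under three simultaneous restrictions, for every fixed $0<\varepsilon<1$. The matrix $D$ has half-bandwidth three. Its entries belong to a finite set depending only on $\varepsilon$. It is within $\varepsilon$, in the row-sum norm, of a diagonal matrix with two diagonal entries equal to zero and the others equal to one. Such a matrix has at most two negative eigenvalues. With half-bandwidth two, or with only one zero, the questions are solvable in polynomial time.

As a corollary, quadratic programming over the simplex with one negative eigenvalue is strongly NP-hard, which answers a question of Chen and Xia. For an unconstrained quartic at a critical point with a positive semidefinite Hessian, we show that (a) is NP-hard at corank two, and Turing equivalent to PosSLP at corank one.

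*Key words:* Nonconvex quadratic programming, local minimum, copositive matrices, band matrices, strong NP-completeness.

## 1. Introduction

Let $D$ be a rational symmetric matrix of order $n$, and consider the quadratic program

$$\begin{aligned}&\text{minimize}\quad Q(x)=x^{\mathrm T}Dx\\&\text{subject to}\quad x\ge0.\end{aligned}\tag{1}$$

We call $D$

*copositive*, if $Q(x)\ge0$ for all $x\ge0$,

*strictly copositive*, if $Q(x)>0$ for all nonzero $x\ge0$,

*of half-bandwidth $w$*, if $d_{ij}=0$ whenever $|i-j|>w$.

The following notation is used throughout.

QP – Quadratic program
PD, PSD – Positive definite, positive semidefinite
SLP – Straight-line program with operations $+,-,\times$
$\|\cdot\|$ – Euclidean norm of a vector, spectral norm of a matrix
$\|\cdot\|_\infty$ – Largest absolute row sum of a matrix
$e$ – Vector of ones

Murty and Kabadi [15] showed that recognizing matrices which are not copositive is NP-complete. The Motzkin–Straus formulation of the stable set problem gives this in the strong sense [8, 13], but it uses dense matrices and does not bound the number of negative eigenvalues.

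Later work has restricted the spectrum. Pardalos and Vavasis [16] proved global minimization over a polyhedron NP-hard with one negative eigenvalue. The result closest to ours is that of Chen and Xia [7]. They prove that copositivity is co-NP-complete with two negative eigenvalues, and decidable in polynomial time with at most one. Their construction uses exponentially large entries and couples all the variables. They ask whether their related theorem for the simplex holds in the strong sense.

Other work has restricted the sparsity pattern. Bomze [6] tests tridiagonal matrices in linear time. Del Pia and Khajavirad [10] prove that global minimization over a box is strongly NP-hard at treewidth two.

In this paper we impose a bound on the spectrum, a bound on the entries and a narrow band all at once. We also require $D$ to be almost diagonal. Deleting two rows and the corresponding columns from one of our matrices leaves a matrix as close to the identity as we please. The problem is still NP-complete, and neither the band nor the number of exceptional variables can be reduced unless P = NP. We then prove a parallel result for unconstrained minimization, where the instances of [15] have a zero Hessian.

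## 2. Finding a common zero of two nested absolute values is a hard problem

Our reduction has two ingredients. Example 1 computes an absolute value by a quadratic penalty. Example 2 expresses an NP-complete problem through absolute values in one unknown. Repeated folding is a familiar source of exponential behavior; compare [5, 14].

**Example 1.** *A fold.* Write $[\ell]_+=\max\{\ell,0\}$. For real $\ell$ and $p,q\ge0$,

$$\begin{aligned}(p-q-\ell)^2+2pq&=p^2+q^2-2p\ell+2q\ell+\ell^2\\&\ge(p-[\ell]_+)^2+(q-[-\ell]_+)^2.\end{aligned}\tag{2}$$

Indeed, the two sides differ by $2q\ell$ if $\ell\ge0$, and by $-2p\ell$ if $\ell\le0$. The left side vanishes at $p=[\ell]_+$, $q=[-\ell]_+$, where $p+q=|\ell|$. Observe that the product $pq$ cancels in the expansion. So complementarity is enforced although the Hessian in $(p,q)$ is a multiple of the identity.

**Example 2.** *Partition.* Given positive integers $a_1,\dots,a_k$, it is NP-complete to decide whether $\sum_j\sigma_ja_j=0$ for some signs $\sigma_j=\pm1$ [11]. We call such signs a *partition*.

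For a sequence $c=(c_0,\dots,c_k)$ of positive integers and $t,h\ge0$, define

$$r_0=t,\qquad r_{j+1}=|r_j-c_jh|\quad(j=0\text{ to }k),\qquad \Phi_c(t,h)=r_{k+1}.$$

Let $Z_c$ be the set of integers $c_0+\sum_{j\ge1}\sigma_jc_j$. Since $r_j=c_jh\pm r_{j+1}$,

$$t=hz\pm\Phi_c(t,h)\quad\text{for some }z\in Z_c.\tag{3}$$

Suppose that $c_j\ge\sum_{i>j}c_i$ for all $j$. If $h=1$ and $t=c_0+\sum_{j\ge1}\sigma_jc_j$, then induction gives $r_j=|\sum_{i\ge j}\sigma_ic_i|$ for $j\ge1$. Hence $\Phi_c(t,1)=0$ for every $t\in Z_c$.

Now put $S=\sum_ja_j$ and $a_0=0$, and define two sequences by

$$A_j=3^{k-j}S+a_j,\qquad B_j=3^{k-j}S\qquad(j=0\text{ to }k).$$

Both satisfy the supposition, because $(3^{k-j}-1)S/2+S\le3^{k-j}S$. A partition gives a common element of $Z_A$ and $Z_B$. Thus

$$\text{if there is a partition, then }\Phi_A(t,1)=\Phi_B(t,1)=0\text{ for some }t\ge0.\tag{4}$$

Conversely, a common element gives $\sum_j\sigma_ja_j=\sum_j(\sigma'_j-\sigma_j)B_j$ for two sign vectors $\sigma,\sigma'$. The right side is a multiple of $2S$ and the left side has absolute value at most $S$, so $\sigma$ is a partition. Distinct integers differ by at least one, and therefore (3) shows that

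$$\text{if there is no partition, then }\Phi_A(t,h)+\Phi_B(t,h)\ge h\text{ for all }t,h\ge0.\tag{5}$$

## 3. Can we check local minimality efficiently when the matrix is almost diagonal?

At the origin of (1), every constraint is active and every multiplier is zero. By homogeneity, the origin is a local minimum iff $D$ is copositive. The second order sufficient condition holds there iff $D$ is strictly copositive.

### *The decision problems*

Fix an integer $K\ge16$. Let $\mathcal C_K$ be the class of symmetric matrices $D$ such that

(i) $D$ has half-bandwidth three,

(ii) $K^4D$ is an integer matrix,

(iii) $\|D-P\|_\infty\le7/K$ for a diagonal matrix $P$ with two diagonal entries equal to 0 and all the others equal to 1.

The entries of $K^4D$ have absolute value at most $2K^4$, whatever the order of $D$. Deleting the two exceptional indices leaves a strictly diagonally dominant PD matrix. So $D$ has at most two negative eigenvalues.

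We study the four questions of [15] on this class.

**Problem 1.** Does the origin fail to be a local minimum of (1)?

**Problem 2.** Is the infimum in (1) equal to $-\infty$?

**Problem 3.** Does $D$ fail to be copositive?

**Problem 4.** Does $Q$ take a negative value on $\{x\ge0: e^{\mathrm T}x=1\}$?

### *The construction*

Take an instance of Partition, and put $\delta=1/K$. There are two *seed* variables $t_0,h_0$, and two *chains* of further variables, one for each of the sequences $A,B$. Each variable $x_i$ of a chain is assigned a linear form $\ell_i$ in variables defined before it.

A chain begins with two variables $t_1,h_1$, whose forms are $\delta t_0$ and $\delta h_0$. It continues in *stages*. If its last two variables so far are $t,h$, a stage appends the following six, in the order shown.

| variable | $p$ | $q$ | $g$ | $v$ | $t'$ | $h'$ |
|---|---|---|---|---|---|---|
| form | $\delta(t-\kappa h)$ | $-\delta(t-\kappa h)$ | $\delta^2h$ | $\delta(p+q)$ | $\delta(\alpha v+\beta g)$ | $\delta\gamma g$ |

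If $t,h\ge0$ and each new variable equals the positive part of its form, then

$$(t',h')=\delta^3\bigl(\alpha|t-\kappa h|+\beta h,\ \gamma h\bigr).$$

Only four types of stage are used.

| type | $(\kappa,\alpha,\beta,\gamma)$ | $\delta^{-3}(t',h')$ |
|---|---|---|
| $H_0$ | $(0,1,0,2)$ | $(t,\ 2h)$ |
| $H_1$ | $(0,1,1,2)$ | $(t+h,\ 2h)$ |
| $F$ | $(1,1,0,1)$ | $(\lvert t-h\rvert,\ h)$ |
| $T$ | $(0,2,0,1)$ | $(2t,\ h)$ |

Large integers enter one binary digit at a time, a standard device. Let $b=\lceil\log_2(3^kS)\rceil$. For an integer $1\le c\le2^b$, write $2^b-c=\sum_{i<b}\beta_i2^i$ in binary. The *block* for $c$ consists of the stages

$$H_{\beta_0},\dots,H_{\beta_{b-1}},\ F,\ \underbrace{T,\dots,T}_{b}.$$

Apart from powers of $\delta$, its three parts act as

$$(t,h)\mapsto\bigl(t+(2^b-c)h,\ 2^bh\bigr)\mapsto\bigl(|t-ch|,\ 2^bh\bigr)\mapsto2^b\bigl(|t-ch|,\ h\bigr).\tag{6}$$

Chain $A$ uses the blocks for $A_0,\dots,A_k$, and ends in variables $t_A,h_A$. Chain $B$ uses those for $B_0,\dots,B_k$, and ends in $t_B,h_B$.

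Let $E(x)$ be the sum of the following terms:

- $(p-q-\ell_p)^2+2pq$, for the pair $p,q$ of each stage;
- $(x_i-\ell_i)^2$, for every other variable of the two chains.

Then $E(x)\ge0$ for $x\ge0$. Finally, let $D$ be the symmetric matrix of the form

$$Q(x)=E(x)+\delta(t_A^2+t_B^2)-\delta^2h_A^2.\tag{7}$$

The variables are listed as follows: chain $B$ in reverse order, then $t_0,h_0$, then chain $A$.

**Lemma 1.** *The matrix $D$ can be constructed in polynomial time, and belongs to $\mathcal C_K$.*

**Proof.** Each chain has $(k+1)(2b+1)$ stages, which gives the time bound.

Number the consecutive variables $t,h,p,q,g,v,t',h'$ from 1 to 8. The terms of a stage have supports contained in

$$\{1,2,3,4\},\quad\{2,5\},\quad\{3,4,6\},\quad\{5,6,7\},\quad\{5,8\}.$$

Around the seeds the order is $h_1^B,t_1^B,t_0,h_0,t_1^A,h_1^A$, so each copy is within three places of its seed. This proves (i).

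The entries of $D$ are integer polynomials in $\delta$ of degree at most four. This proves (ii).

Let $L$ be the square matrix whose $i$th row is $\ell_i$, with zero rows for the seeds. From the two tables,

$$\|L\|_\infty\le2\delta,\qquad\|L^{\mathrm T}\|_\infty\le3\delta,\qquad\text{and hence}\quad\|L\|\le3\delta.\tag{8}$$

Let $L_0$ be obtained from $L$ by setting the rows of the variables $q$ to zero. Let $P$ be diagonal, with zeros at the seeds and ones elsewhere. By the identity in (2), the matrix of $E$ is $P-L-L^{\mathrm T}+L_0^{\mathrm T}L_0$. Therefore

$$\|D-P\|_\infty\le2\delta+3\delta+6\delta^2+\delta\le7\delta.\qquad\square$$

For seeds $t_0,h_0\ge0$, define the *exact vector* $x^*\ge0$ by setting $x_i^*=[\ell_i(x^*)]_+$ successively along each chain.

**Lemma 2.** *There is a number $\rho>0$, independent of the seeds, such that*

$$E(x^*)=0,\quad t_A^*=\rho\Phi_A(t_0,h_0),\quad t_B^*=\rho\Phi_B(t_0,h_0),\quad h_A^*=\rho h_0.$$

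*Moreover, every $x\ge0$ with the same seeds satisfies $\|x-x^*\|\le2\sqrt{E(x)}$.*

**Proof.** Every form other than $\ell_p,\ell_q$ is nonnegative on the nonnegative orthant. Together with Example 1, this gives $E(x^*)=0$ and

$$E(x)\ge\sum_{i\text{ not a seed}}\bigl(x_i-[\ell_i(x)]_+\bigr)^2\qquad\text{for }x\ge0.$$

The formulas for the outputs follow from (6), with $\rho=\delta\,(2^b\delta^{3(2b+1)})^{k+1}$ for both chains.

Taking positive parts does not increase distances. So the triangle inequality and (8) give

$$\|x-x^*\|\le\sqrt{E(x)}+\bigl\|[Lx]_+-[Lx^*]_+\bigr\|\le\sqrt{E(x)}+3\delta\|x-x^*\|.$$

Since $3\delta\le\frac12$, the bound follows. □

The rest of this section proceeds as follows. Theorem 1 proves that the reduction is correct, and Theorem 2 is the resulting NP-completeness statement. Theorem 3 treats the box and the simplex. Theorem 4 shows that the band cannot be narrowed.

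**Theorem 1.** *If there is a partition, the matrix $D$ of* (7) *is not copositive. If there is none, $D$ is strictly copositive.*

**Proof.** Suppose that there is a partition. Take $h_0=1$, and take $t_0$ from (4). By Lemma 2, $Q(x^*)=-\delta^2\rho^2<0$.

Suppose that there is none. Let $x\ge0$, and let $x^*$ be the exact vector with the same seeds. By (5) and Lemma 2, $h_A^*-t_A^*-t_B^*\le0$. Hence

$$0\le h_A\le t_A+t_B+\sqrt3\,\|x-x^*\|\le t_A+t_B+\sqrt{12E(x)}.$$

The Cauchy–Schwarz inequality gives $h_A^2\le14(t_A^2+t_B^2+E(x))$. Substituting in (7),

$$Q(x)\ge\delta(1-14\delta)\bigl(E(x)+t_A^2+t_B^2\bigr).$$

The coefficient is positive, since $K\ge16$. So $Q(x)\ge0$.

If $Q(x)=0$, then $E(x)=t_A=t_B=0$. By Lemma 2, $x=x^*$ and $\Phi_A=\Phi_B=0$ at the seeds. Now (5) gives $h_0=0$, and (3) gives $t_0=0$. Thus $x=0$. □

**Theorem 2.** *For every fixed integer $K\ge16$, Problems* 1, 2, 3, 4 *are NP-complete on $\mathcal C_K$. Deciding whether the second order sufficient condition holds at the origin of* (1) *is co-NP-hard on $\mathcal C_K$.*

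**Proof.** The four problems have the same answer, by homogeneity. They belong to NP by [15, Lemma 1], applied to $K^4D$. Both hardness assertions follow from Lemma 1 and Theorem 1. □

In particular, testing copositivity is co-NP-complete for integer matrices which have seven diagonals, at most two negative eigenvalues, and entries of absolute value at most $2^{17}$.

**Theorem 3.** (a) *For every fixed integer $K\ge16$, it is NP-hard to compute an exact local minimum of $x^{\mathrm T}Dx$ over $[0,1]^n$ for $D\in\mathcal C_K$.*

(b) *Deciding whether $\min\{z^{\mathrm T}Gz: z\ge0,\ e^{\mathrm T}z=1\}\le2^{16}$ is NP-hard for integer symmetric matrices $G$ of order $n$ with at most one negative eigenvalue and entries of absolute value $O(n^2)$.*

**Proof.** (a) We use the argument of [1] and [20, Corollary B.1]. If $D$ is strictly copositive, every nonzero feasible point is improved by shrinking it, so the origin is the only local minimum. If $D$ is not copositive, the origin is not a local minimum. By Theorem 1, any local minimum therefore decides Partition.

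(b) Construct $D$ with $K=16$. Let $\Lambda$ be diagonal, with entry 1 at the index of $h_0$ and $2n$ elsewhere. Put

$$G=2^{16}(\Lambda D\Lambda+ee^{\mathrm T}).$$

This is an integer matrix with entries $O(n^2)$. By Theorem 1, the minimum is less than $2^{16}$ if there is a partition, and greater than $2^{16}$ otherwise.

Let $x=\Lambda z$ be any real vector with $t_0=0$, and let $x'$ be its part outside the seeds. Since $\|D-P\|\le7/16$,

$$x^{\mathrm T}Dx\ge\tfrac12\|x'\|^2-\tfrac12h_0^2.$$

Also,

$$(e^{\mathrm T}z)^2=\Bigl(h_0+\frac{e^{\mathrm T}x'}{2n}\Bigr)^2\ge\tfrac12h_0^2-\frac{\|x'\|^2}{4n}.$$

Adding these shows that $G$ is PSD on a hyperplane. So it has at most one negative eigenvalue. □

Instances of (b) in which $G$ is PSD on $e^\perp$ are convex, and can be solved in polynomial time [12]. Strong NP-hardness therefore persists when $G$ and its restriction to $e^\perp$ both have exactly one negative eigenvalue. This answers the question in [7, Section 5].

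### *The restrictions cannot be tightened*

If $P$ in (iii) has only one zero, then $D$ has at most one negative eigenvalue. Copositivity of such rational matrices is decidable in polynomial time [7, Lemma 2]. We treat the band by the usual method of dynamic programming with piecewise quadratic value functions.

**Theorem 4.** *Problems* 1, 2, 3, 4 *are solvable in polynomial time for rational symmetric matrices of half-bandwidth two.*

**Proof.** Scale $D$ to be integral. By [15, Lemma 2], the minimum of $Q$ over $[0,1]^n$ is either zero or at most $-2^{-m}$, for a computable $m$ polynomial in the input length. So $D$ is copositive iff $D+(2^{-m}/n)I$ is strictly copositive. It is therefore enough to test strict copositivity.

Let $D_j$ be the leading principal submatrix of order $j$. We test $D_2,D_3,\dots$ in turn, and stop at the first failure. For $y,z\ge0$ put

$$V_j(y,z)=\min\{x^{\mathrm T}D_jx: x\ge0,\ x_{j-1}=y,\ x_j=z\}.$$

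Suppose that $D_j$ is strictly copositive. By coercivity, the minima defining $V_j$ and $V_{j+1}$ are attained and are continuous functions. They are homogeneous of degree two. The matrix $D_{j+1}$ is strictly copositive iff $V_{j+1}$ is positive away from the origin. With $\lambda=2d_{j-1,j+1}$, the band structure gives

$$V_{j+1}(1,w)=\min_{y\ge0}\{V_j(y,1)+\lambda yw\}+2d_{j,j+1}w+d_{j+1,j+1}w^2.\tag{9}$$

*Number of pieces.* We claim that the quadrant splits into at most $j-1$ sectors, on each of which $V_j$ is a quadratic form. This is clear for $j=2$. Assume it for $j$, and put $\phi(y)=V_j(y,1)$. The function $\phi(y)-d_{j-1,j-1}y^2$ is an infimum of affine functions, and so is concave. Hence the one-sided derivatives satisfy $\phi'_-\ge\phi'_+$ at each positive breakpoint.

If $\lambda=0$, then (9) has a single piece. Otherwise, let $y(w)$ be the least minimizer in (9). Comparing two optimal solutions gives $\lambda(w-w')(y(w)-y(w'))\le0$, so $y(w)$ is monotone. The preimage of any interval is therefore an interval. There are three cases.

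- If $y(w)$ is a positive breakpoint, then $\phi'_-+\lambda w\le0\le\phi'_++\lambda w$ there. This determines $w$ uniquely.
- If $y(w)$ is interior to a piece $\phi=a y^2+a'y+a''$, then $2ay(w)+a'+\lambda w=0$. Either this happens for at most one $w$, or $a>0$ and (9) is quadratic on the interval where it happens.
- On the interval where $y(w)=0$, (9) is quadratic.

By continuity and homogeneity, $V_{j+1}$ has at most one more piece than $V_j$. This proves the claim.

*Size of the pieces.* Among the minimizers defining $V_j(y,z)$, take one whose support $J$ in $\{1,\dots,j-2\}$ is minimal. The gradient vanishes on $J$. If $D_{JJ}$ had a nonzero null vector, we could move along it at constant value until a coordinate vanished. So $D_{JJ}$ is nonsingular, and $V_j(y,z)$ is the value of the corresponding Schur complement form. There are finitely many sets $J$, so each quadratic piece is one of these forms. Its coefficients are ratios of minors of $D$, and have polynomial length. Once equal neighboring pieces are merged, every breakpoint is a root of the difference of two such quadratics.

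*Computation.* Outside a finite set of $w$, the minimum in (9) is the lower envelope of at most $j$ candidates. One comes from $y=0$. The others come from the stationary points of the strictly convex pieces, each on the interval where that point lies in its piece. The envelope is found by sorting $O(j^2)$ endpoints and crossings. These are algebraic numbers of degree at most two and of polynomial length. So $V_{j+1}$ can be computed, and its positivity tested, in polynomial time. □

Theorems 2 and 4, with [7], classify the matrices of half-bandwidth $w$ having at most $\nu$ negative eigenvalues. Testing copositivity takes polynomial time if $w\le2$ or $\nu\le1$. In every other case it is strongly co-NP-complete.

## 4. How degenerate must an unconstrained critical point be for the check to be hard?

The substitution $x_i=u_i^2$ of [15] turns (1) into an unconstrained quartic problem. So Theorem 2 shows that (a) and (b) of the abstract are NP-hard for banded quartic forms with bounded integer coefficients. The Hessian of such a form vanishes at the origin. We now ask what happens when the Hessian is PSD and has a small kernel.

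**Problem 5.** Given a rational polynomial $f$ of degree at most four, with $\nabla f(0)=0$ and $\nabla^2f(0)$ PSD, does the origin fail to be a local minimum of $f$?

For degree at most three, local minimality is decidable in polynomial time [2]. For degree four we use a theorem of Perrucci and Sabia [17], which builds on work of Plaisted [18]: *it is NP-hard to decide whether an integer polynomial $g(X)$, given by an SLP starting from $1$ and $X$, has a real root.*

**Theorem 5.** *Problem* 5 *is NP-hard for polynomials*

$$f(u)=u_3^2+\dots+u_n^2+(\text{terms of degrees three and four})$$

*with integer coefficients of absolute value $O(n)$. This holds under the promise that the origin is either a strict local minimum or not a local minimum.*

**Proof.** Let $g$ be computed in $m\ge1$ steps. Substitute $X=s/t$, and represent each intermediate result by a numerator and a denominator. Start with $(s,t)$ for $X$ and $(t,t)$ for 1. From two pairs $(N,M)$ and $(N',M')$, form

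$$(NM'\pm N'M,\ MM')\qquad\text{or}\qquad(NN',\ MM').$$

The final pair is $N=t^dg(s/t)$, $M=t^d$, where $d\le2^m$. Compute also $R=tM$, and $W=s^{2^{m+2}}$ by repeated squaring.

Let $Y_1(s,t),Y_2(s,t),\dots$ be the polynomials so computed. Each $Y_j$ is a quadratic form $q_j$, with at most two terms, in $s,t$ and the earlier $Y_i$. Introduce a variable $y_j$ for each of them, put $r_j=y_j-q_j(s,t,y)$, and define

$$f(s,t,y)=\|r\|^2+t^2y_N^2-t^2y_R^2+s^2y_W^2.\tag{10}$$

This has the required form, with $(u_1,u_2)=(s,t)$. The equations $y_j=q_j+r_j$ express $y$ as a polynomial in $(s,t,r)$. So, near the origin,

$$y=Y(s,t)+O(\|r\|),\tag{11}$$

with a constant depending on the instance.

Suppose that $g(\xi)=0$ for a real $\xi$. The curve $s=\xi t$, $y=Y(s,t)$ passes through the origin. On it,

$$f=-t^{2d+4}+(\xi t)^{2^{m+3}+2}.$$

This is negative for small $t\ne0$, because $2d+4<2^{m+3}+2$.

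Suppose that $g$ has no real root. Then $g^2\ge\mu$ on $\mathbb R$ for some $\mu>0$, and so $t^2N^2\ge\mu t^{2d+2}$. Apply (11) and the inequalities $\frac12a^2-a'^2\le(a+a')^2\le2a^2+2a'^2$ to the last three terms of (10). Near the origin, for some constant $C$, we get

$$f\ge\bigl(1-C(s^2+t^2)\bigr)\|r\|^2+t^{2d+2}\bigl(\tfrac12\mu-2t^2\bigr)+\tfrac12s^2W^2.$$

In a small neighborhood this is positive unless $r=0$ and $s=t=0$, in which case $y=0$. □

Corank zero is trivial. Corank one is governed by the problem PosSLP of [3], which asks whether the integer computed by an SLP starting from 1 is positive. Our upper bound follows [3] in combining Newton's method with repeated squaring.

**Theorem 6.** *For Hessians of corank one, Problem* 5 *is equivalent to PosSLP under polynomial time Turing reductions.*

**Proof.** Let an SLP compute the integer $g$. The preceding construction, without $s$, gives $N=gt^d$ and $M=t^d$. Put

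$$f(t,y)=\|r\|^2+t^2(4y_N-y_M)y_M.$$

Its Hessian at the origin is PSD of corank one. By (11),

$$f=\|r\|^2+(4g-1)t^{2d+2}+O\bigl(|t|^{d+2}\|r\|+t^2\|r\|^2\bigr).$$

If $g\le0$, then $f<0$ when $r=0$ and $t\ne0$. Near the origin the error term is at most $\frac12\|r\|^2+O(t^{2d+4})$ in absolute value. So if $g\ge1$, the origin is a strict local minimum.

For the converse, subtract $f(0)$ and make a rational linear change of variables, so that

$$f(t,y)=\tfrac12y^{\mathrm T}Hy+(\text{terms of degrees three and four}),$$

with $t\in\mathbb R$ and $H$ PD. Compute an integer $\Gamma\ge2$ of polynomial length such that the eigenvalues of $H$ lie in $[2/\Gamma,\Gamma]$ and the third derivative of $f$ has norm at most $\Gamma$ for $|t|,\|y\|\le1$. Put $\eta=1/(4\Gamma^2)$. For $|t|,\|y\|\le\eta$, the eigenvalues of $\nabla_y^2f$ lie in $[1/\Gamma,2\Gamma]$. Also $\|\nabla_yf(t,0)\|\le\Gamma t^2/2$.

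By strong convexity, for $|t|\le\eta$ the minimizer $y(t)$ of $f(t,\cdot)$ over $\|y\|\le\eta$ satisfies $\|y(t)\|\le\Gamma^2t^2/2\le\eta/8$. Put $\psi(t)=f(t,y(t))$. The origin is a local minimum iff $\psi\ge0$ near zero.

Apply Newton's method in $y$, starting at $y^0=0$. The errors $\epsilon_j=\|y^j-y(t)\|$ satisfy $\epsilon_{j+1}\le\Gamma^2\epsilon_j^2/2$ and $\Gamma^2\epsilon_0\le1/32$. So the iterates stay in the ball, and

$$0\le f(t,y^j)-\psi(t)\le\Gamma\epsilon_j^2\le2^{-2^j}.\tag{12}$$

We use the following case of quantifier elimination [4, Theorem 14.16]. Let a subset of $\mathbb R$ be defined by $n$ existential quantifiers and a bounded number of integer polynomials, of bounded degree and with coefficients of at most $l$ bits. Then its boundary points are roots of nonzero integer polynomials with coefficients of $l\,2^{O(n)}$ bits. By Cauchy's root bound, the nonzero boundary points have absolute value at least $2^{-l2^{O(n)}}$.

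Apply this first to $\{t:|t|\le\eta,\ \psi(t)<0\}$. For a suitable integer $a$, polynomial in the input length, this set has no nonzero boundary point in $[-\tau,\tau]$, where $\tau=2^{-2^a}<\eta$. So the origin fails to be a local minimum iff $\psi(\tau)<0$ or $\psi(-\tau)<0$.

Apply it next to the two sets $\{v: f(\pm\tau,y)\le v\text{ for some }\|y\|\le\eta\}$. Each of $\psi(\pm\tau)$ is then zero or has absolute value at least $2^{-2^{a'}}$, with $a'$ again polynomial. By (12), $\psi(\pm\tau)<0$ iff $f(\pm\tau,y^{a'+1})<0$.

These last two numbers are obtained from 1 by polynomially many arithmetic operations. The number $\tau$ comes from repeated squaring, and the Newton systems are PD and need no pivoting. Keeping numerators and denominators separately removes the divisions. Their signs are therefore found by PosSLP queries. □

## 5. What can algorithms expect from structure?

A narrow band, small integer data, and nonconvexity confined to two variables might together be expected to make a problem easy. Our instances have all three properties. Once the seeds are fixed, what remains is a convex QP whose condition number is as near to one as we wish. Yet no polynomial time algorithm can decide exact local minimality on this class unless P = NP.

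These results concern exact decisions. Lemma 2 gives $h_A\le\rho h_0+2\sqrt{E(x)}$, and hence $Q(x)\ge-2\delta^2\rho^2\|x\|^2$ for $x\ge0$, where $\rho$ is exponentially small. There is thus no conflict with the approximation schemes available for a fixed number of negative eigenvalues [9, 19]. An answer within a stated tolerance remains a suitable goal for such problems.

We close with a research problem. Theorem 5 proves NP-hardness only. Is Problem 5 at corank two as hard as Problem 5 with no bound on the corank?
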